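# Feasibility and Complementarity for the Stochastic Penalty-Barrier Method at Generic Constraint Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stochastic Penalty-Barrier Method (SPBM) trains non-smooth, non-convex models under expectation constraints. Its existing analysis freezes the multipliers through summable dual steps and gives neither feasibility nor complementarity. We analyze SPBM with non-summable dual steps and with penalty parameters proportional to the multipliers. For tame problems, a fixed and sufficiently strong penalty, and all constraint levels outside a set of lower dimension, we prove an almost sure dichotomy for bounded runs. Either the run is trapped away from the feasible set and accumulates at an almost stationary point of the violation, or the multipliers converge and every limit point is a KKT point of the original problem. Batch size one suffices if constraint values are averaged. With plain batches of a large fixed size $B$, the mean squared violation of an untrapped run is $O(1/B)$. The proof rests on a Lipschitz error bound for multipliers that needs no smoothness, weak convexity or isolated solutions. An example shows that the exceptional levels must be excluded.

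## 1 Introduction

Requirements on a learned model, such as a bound on the loss gap between two groups or on the residual of a boundary condition, are naturally written as constraints. Training then takes the form

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le b, \tag{1}$$

where $f(x)=\mathbb E f(x,\xi)$, $g(x)=\mathbb E g(x,\xi)$, and the *level* $b\in\mathbb R^m$ collects the tolerances chosen by the user. For ReLU networks these functions are in general not weakly convex. They are, however, locally Lipschitz and definable in an o-minimal structure, or *tame*.

Bosák et al. [1] introduced SPBM for this setting. Their main theorem states that limit points are critical for a mini-batch Lagrangian with limiting multipliers. The multipliers converge because their steps are summable, whether or not the constraints are met. That paper leaves non-summable steps open, together with the following problem.

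> *Under which assumptions, broad enough for non-smooth neural networks, does such a method reach KKT points?*

We give an answer based on tameness and a generic choice of $b$. Our contributions are:

- *Error bound:* outside a set of levels of dimension less than $m$, each KKT value has a single multiplier, which satisfies a Lipschitz error bound (Theorem 1).
- *KKT convergence:* at these levels, bounded runs that are not trapped in the infeasible region attain stationarity, feasibility and complementarity, and their multipliers converge (Theorem 2). The dual steps are non-summable, and may be of the same order as the primal steps or of smaller order.
- *Necessity of genericity:* at one exceptional level of a $C^1$ semialgebraic problem with a linear constraint, convergence fails for every penalty strength (Proposition 1).

**Related work.** The closest non-smooth result is that of Xiao et al. [3], for path-differentiable equality constraints, including expectations. They use a normalized and damped multiplier update, which reduces their method to a subgradient method on an exact penalty. They obtain KKT cluster points under regularity conditions. We keep the multiplier update of SPBM, prove the regularity we need, and show that the multipliers converge.

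K. Liu et al. [4] show that sampled constraints bias augmented primal-dual dynamics. With a recursive estimate, they prove convergence to a single KKT point for smooth convex problems. Fixed-penalty multiplier methods have also been analyzed for smooth non-convex problems under uniform linear independence [5] or with linear constraints [6, 7], where error bounds control the dual ascent. The exact penalty methods of [8, 9] need weak convexity.

Generic constraint qualifications go back to [10]; see [11] for the definable case. Drusvyatskiy, Ioffe and Lewis [12] obtain generic stability of primal-dual pairs by also adding a linear term to the objective, which isolates the critical points. We perturb only $b$, so the continua of solutions created by network symmetries remain. Our argument combines the classical envelope identity (see [13] for a definable version) with differentiation of definable families, as in stratification theory [14]. The limit-path method comes from [15, 16], and persistent errors are studied in [17]. Averaging constraint values follows [18, 3, 4].

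## 2 Review of the Stochastic Penalty-Barrier Method (SPBM)

SPBM is a stochastic version of the method of Ben-Tal and Zibulevsky [2]. Given mini-batch means $\bar f,\bar g$, it takes a subgradient step on

$$\bar f(x)+\sum_{i=1}^m\lambda_ip_i\,\varphi\big((\bar g_i(x)-b_i)/p_i\big)+\frac\mu2\|x-s\|^2 .$$

It then moves $\lambda_i$ a fraction $\beta_k$ of the way to $\lambda_i\varphi'((\bar g_i(x)-b_i)/p_i)$. In the notation of [1], $\beta_k=1-\gamma^k$, and the theorem there requires $\sum_k\beta_k<\infty$.

The two functions used in [1] are given by

$$\varphi'_{\rm QL}(t)=\begin{cases}1+t,&t\ge-\frac12,\\ \frac1{4|t|},&t<-\frac12,\end{cases}\qquad \varphi'_{\rm QR}(t)=\begin{cases}1+t,&t\ge-\frac13,\\ \frac{32}{27(1-t)^2},&t<-\frac13.\end{cases}$$

We assume only that $\varphi'$ is nonnegative, nondecreasing and $1$-Lipschitz, with

$$\varphi'(t)=1+t\quad(t\ge-\tfrac13),\qquad |t|\varphi'(t)\le\tfrac13\quad(t<0). \tag{2}$$

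This also covers $\varphi'(t)=[1+t]_+$, the classical augmented Lagrangian.

## 3 SPBM with Non-Summable Dual Steps

**Sampling notation.** Write $g_0=f$. Conservative fields are recalled in Appendix A.

**Assumption 1 (Data and oracle).** The variable $\xi$ is uniform on a finite dataset. For $i=0,\dots,m$, each $g_i(\cdot,\xi)$ is locally Lipschitz and has a convex-valued conservative field $D_i(\cdot,\xi)$. All these functions and fields are definable in one o-minimal structure. At step $k$, the oracle returns vectors $a_i^k$ in the batch average of the sets $D_i(x^k,\xi)$. All choices are functions of the batches drawn so far.

By the Clarke sum and chain rules, this includes the oracle of [1]. Let $D_i(x)$ be the Minkowski average of $D_i(x,\xi)$ over the dataset. For $\nu\in\mathbb R^m_+$, put

$$D(x,\nu)=D_0(x)+\sum_{i=1}^m\nu_iD_i(x),\qquad \sigma(x,\nu)=\|\min\{\nu,b-g(x)\}\|,$$

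with a coordinate-wise minimum. Let $\operatorname{res}(x,\nu)=\operatorname{dist}(0,D(x,\nu))+\sigma(x,\nu)$. If this residual is zero, $(x,\nu)$ is a *KKT pair* and $f(x)$ is a *KKT value*. When the fields are gradients, these are the classical notions.

We make two changes to SPBM.

**Challenge 1: Vanishing penalties.** The quadratic part of the penalty has weight $\lambda_i/p_i$. If $p_i$ is clipped away from zero, as in [1], a constraint with a small multiplier is barely enforced. We therefore clip the ratio $\varrho_i=p_i/\lambda_i$ instead. Define

$$\psi(\lambda,s)=\lambda\varphi'(s/\lambda)\quad(\lambda>0),\qquad \psi(0,s)=[s]_+ .$$

**Challenge 2: Sampling bias.** Applying $\varphi'$ to a noisy value can destroy complementarity even for convex problems [4]. We allow growing batches or a running average, and we also bound the error when neither is used.

**Algorithm 1.** Fix $\rho,\Lambda>0$, $\chi\ge1$, $\mu\ge0$ and $\delta\in[0,1)$. Start from $x^0=s^0$, $\lambda^0\in[0,\Lambda]^m$ and $\varrho^0\in[\rho/\chi,\rho]^m$, with $\tau_0=1$. For $k=0,1,\dots$:

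1. Draw $B_k$ fresh i.i.d. samples and compute $\bar g(x^k)$ and $a_0^k,\dots,a_m^k$.
2. Set $z^k=(1-\tau_k)z^{k-1}+\tau_k\bar g(x^k)$ and $\bar\nu_i^k=\psi\big(\lambda_i^k,(z_i^k-b_i)/\varrho_i^k\big)$.
3. Set $x^{k+1}=x^k-\alpha_k\big(a_0^k+\sum_{i\ge1}\bar\nu_i^ka_i^k+\mu(x^k-s^k)\big)$.
4. Set $\lambda^{k+1}=\operatorname{Proj}_{[0,\Lambda]^m}\big[(1-\beta_k)\lambda^k+\beta_k\bar\nu^k\big]$.
5. Choose $\varrho^{k+1}\in[\rho/\chi,\rho]^m$ and set $s^{k+1}=\delta s^k+(1-\delta)x^{k+1}$.

**Assumption 2 (Schedules).** The sequences $\alpha_k>0$, $\beta_k,\tau_k\in(0,1]$ and $B_k$ are deterministic, and

$$\sum_k\alpha_k=\sum_k\beta_k=\infty,\qquad\sum_k\alpha_k^2<\infty,\qquad\beta_k=(1+o(1))\,c_k\alpha_k,$$

where $c_k>0$ is nonincreasing with limit $c\ge0$. On bounded runs, $\|\varrho^{k+1}-\varrho^k\|=o(\alpha_k)$. One of the following holds:

- **(S1)** $\tau_k=1$ and $B_k\to\infty$, at any rate;
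- **(S2)** $\sum_k\tau_k^2<\infty$ and $\alpha_{k-1}/\tau_k\to0$, with any batch sizes;
- **(S3)** $\tau_k=1$ and $B_k=B$, the estimator of [1].

For example, (S2) allows $B_k=1$ and $(\tau_k,\alpha_k,\beta_k)=((k+1)^{-q_1},(k+1)^{-q_2},(k+1)^{-q_3})$ with $\frac12<q_1<q_2\le q_3\le1$. The choice $\chi=1$ is the rule $p=\rho\lambda$ of [1] without clipping. The adaptive rule of [1], applied to $\varrho$, is admissible whenever its step $1-\kappa^k$ is $o(\alpha_k)$, summable or not.

### 3.1 Theoretical Analysis of the Constraint Level

Consider the set of perturbed KKT systems

$$Z=\{(u,x,\nu,r):\ \nu\ge0,\ g(x)\le u,\ \langle\nu,u-g(x)\rangle=0,\ r\in D(x,\nu)\}.$$

Thus $(x,\nu)$ is a KKT pair at level $b$ exactly when $(b,x,\nu,0)\in Z$.

**Definition 1.** A level $b$ is *regular* if the following hold.

- **(R1)** If $\nu\ge0$, $g(x)\le b$, $\langle\nu,b-g(x)\rangle=0$ and $0\in\sum_{i\ge1}\nu_iD_i(x)$, then $\nu=0$.
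- **(R2)** KKT pairs with the same value have the same multiplier.
- **(R3)** For each KKT pair $(\bar x,\bar\nu)$ there is $\varepsilon>0$ such that every $(u,x,\nu,r)\in Z$ with $\|x-\bar x\|+\|\nu-\bar\nu\|\le\varepsilon$ satisfies $\varepsilon\|\nu-\bar\nu\|\le\|r\|+\|u-b\|$.

**Theorem 1 (Generic multiplier error bound).** *Under Assumption 1, every level has finitely many KKT values. The non-regular levels form a definable set of dimension less than $m$. This set is Lebesgue null and nowhere dense, and it is finite if $m=1$.* (Proof in Appendix B.1.)

Tightening each tolerance by an arbitrarily small independent uniform amount therefore gives a regular level almost surely.

### 3.2 Convergence Analysis

Two obstructions limit what can be proved. First, a first-order method cannot leave a flat infeasible region, as the ReLU example of [1] shows. Second, moving multipliers can prevent convergence even under linear independence and strict complementarity.

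**Proposition 1 (Failure at an exceptional level).** *Consider the noiseless problem with $n=m=1$, gradient fields, and*

$$g(x)=x,\qquad f(x)=-x-\int_0^x\varsigma(t)\,dt,\qquad\varsigma(t)=\operatorname{sgn}(t)\min\{\sqrt{|t|},\tfrac12\}.$$

*At level $b=0$, its only KKT pair is $(0,1)$. Take any $\rho>0$, $\Lambda>1$ and $(x^0,\lambda^0)\ne(0,1)$. Run Algorithm 1 under Assumption 2 with $\chi=1$, $\mu=0$, $\tau_k=1$ and $\alpha_k\le\rho$. Then $|x^k|\le\max\{|x^0|,2\rho\Lambda^2\}$ for all $k$, but $x^k\not\to0$.* (Proof in Appendix B.3.)

At regular levels only the first obstruction remains.

**Theorem 2 (KKT convergence).** *Let Assumption 1 hold, let $b$ be regular, and fix $R>0$, $\chi\ge1$ and $c\ge0$. There are $\eta,\Lambda_0,C_1>0$, and for each $\Lambda\ge\Lambda_0$ there are $\rho_0,C_2>0$, with the following property.*

*Run Algorithm 1 under Assumption 2 with $\rho\le\rho_0$, and with $B\ge C_1/\rho^2$ in case (S3). Almost surely on the event $\{\sup_k\|x^k\|\le R\}$, we have $\|x^k-s^k\|\to0$, and exactly one of the following holds.*

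**(T)** *The run is trapped: $\liminf_k\|[g(x^k)-b]_+\|\ge\eta$, and some limit point $\hat x$ satisfies*

$$\operatorname{dist}\Big(0,\operatorname{conv}\bigcup_{i\ge1:\ g_i(\hat x)>b_i}D_i(\hat x)\Big)\le C_2\rho .$$

**(K)** *We have $\limsup_k\|[g(x^k)-b]_+\|<\eta$, and there is a KKT value $v$ of (1), with multiplier $\hat\lambda$, such that under (S1) or (S2):*

1. *$\lambda^k\to\hat\lambda$;*
2. *$f(x^k)\to v$;*
3. *$[g(x^k)-b]_+\to0$, and $\lambda_i^k(g_i(x^k)-b_i)\to0$ for every $i$;*
4. *$(\hat x,\hat\lambda)$ is a KKT pair of (1) for every limit point $\hat x$ of $(x^k)$.*

*Under (S3), items 1–4 are replaced by the bound*

$$\limsup_{k\to\infty}\frac{\sum_{j\le k}\alpha_j\big(\|[g(x^j)-b]_+\|^2+\rho^2\|\lambda^j-\hat\lambda\|^2\big)}{\sum_{j\le k}\alpha_j}\le\frac{C_1}B$$

*and the existence of a limit point of $(x^k,\lambda^k)$ at which $\operatorname{res}^2\le C_1/(\rho^2B)$.*

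*Proof sketch (full proof in Appendix B.2).* By (R1), a run whose violation falls below $\eta$ ends within $O(\rho)$ of feasibility. An approximate descent inequality then confines $f(x^k)$ near one KKT value, which determines $\hat\lambda$ by (R2). By (R3), the dual update contracts towards $\hat\lambda$, up to an error proportional to the primal subgradient. For small $\rho$, the primal descent absorbs this error.

**Corollary 1.** *Suppose also that $0\notin\operatorname{conv}\bigcup_{i\ge1:\,g_i(x)\ge b_i}D_i(x)$ at every infeasible $x$ with $\|x\|\le R$. After decreasing $\rho_0$, only (K) can occur.*

*Proof.* Otherwise, the points $\hat x$ in (T) accumulate, as $\rho\to0$, at a point with violation at least $\eta$. The fields are locally bounded with closed graphs, so this point contradicts the hypothesis. ∎

**Conclusion.** For tame problems at generic levels, non-summable dual steps yield feasibility, complementarity and a true Lagrange multiplier, unless the run is trapped. The penalty strength stays finite, and the limit concerns problem (1) rather than its mini-batch surrogate.

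**Limitations.** As in [1], we assume bounded iterates and express stationarity through conservative fields. The thresholds $\Lambda_0$ and $\rho_0$ are not explicit. We prove neither a rate nor convergence of $x^k$ to a single point. Absolute clipping of $p$, and dual steps of larger order than the primal steps, are not covered.

# Supplementary material

## A Preliminaries

**Tame geometry.** Sets described by first-order formulas in definable data are definable. We use the following facts [20, Chapters 3, 4, 6 and 7].

- *Choice.* A definable family of nonempty sets has a definable selection.
- *Monotonicity.* A definable function on $(0,1)$ is continuous, and either constant or strictly monotone, on some interval $(0,\varepsilon)$.
- *Cell decomposition.* Given finitely many definable sets and maps, the ambient space has a finite partition into $C^1$ cells, compatible with the sets, on which the maps are $C^1$. Cells are connected manifolds. A definable subset of $\mathbb R^m$ with empty interior has dimension less than $m$.

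In particular, let a definable map be given on $\{(b,t):b\in U,\ 0<t<t_b\}$, with $U$ nonempty and open and $t_b>0$. It is $C^1$ on some $U'\times(0,t_0)$ with $U'$ an open box. To see this, take the lowest cell above $t=0$ over an open cell of $U$.

**Conservative fields** [19]. A locally bounded map $D$ with closed graph and nonempty values is conservative for a locally Lipschitz function $F$ if, along every absolutely continuous curve and for almost every $t$,

$$\tfrac{d}{dt}F(x(t))=\langle a,\dot x(t)\rangle\quad\text{for all }a\in D(x(t)). \tag{3}$$

The property passes to Minkowski averages, so $D_i$ is conservative for $g_i$. Clarke subdifferentials of definable locally Lipschitz functions are definable and conservative.

## B Theoretical Results

### B.1 Regular Levels

**Lemma 1 (Envelope identity).** *Along a $C^1$ curve $(u,x,\nu,r)$ in $Z$, almost everywhere,*

$$\tfrac d{dt}f(x)=\langle r,\dot x\rangle-\langle\nu,\dot u\rangle .$$

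*The identity holds everywhere if $f\circ x$ is $C^1$.*

*Proof.* By (3), $\langle r,\dot x\rangle=\frac d{dt}f(x)+\sum_i\nu_i\frac d{dt}g_i(x)$ almost everywhere. Where $\nu_i>0$, the nonnegative function $u_i-g_i(x)$ vanishes, so its derivative is zero whenever it exists. The last claim follows by continuity. ∎

**Lemma 2 (Differentiating a limit).** *Let $U\subseteq\mathbb R^m$ be open, and let $G:U\times(0,t_0)\to\mathbb R$ be definable and $C^1$. If $G(b,t)\to0$ as $t\downarrow0$ for every $b$, then $\nabla_bG(b,t)\to0$ for all $b$ outside a meagre set.*

*Proof.* Fix an index $i$, a sign, and an integer $j>1/t_0$. The set

$$\{b\in U:\ \pm\partial_{b_i}G(b,t)\ge1/j\ \text{ for all }t<1/j\}$$

is closed in $U$. It contains no segment in the $i$th coordinate direction, since the increment of $G(\cdot,t)$ along that segment would not tend to zero. Hence it is nowhere dense. By monotonicity, $\partial_{b_i}G(b,t)$ has a limit in $[-\infty,\infty]$. If the limit is nonzero, $b$ lies in one of these countably many sets. ∎

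*Proof of Theorem 1.* At a fixed level, the KKT pairs form finitely many connected $C^1$ manifolds. By Lemma 1, $f$ is constant on each, so there are finitely many KKT values.

The set of levels violating any one of (R1)–(R3) is definable. It suffices to show that none of these three sets contains an open box $U$. We shrink $U$ as needed.

*Step 1 (R1 and R2).* Let $(\bar x(b),\bar\nu(b))$ be a definable selection of KKT pairs on $U$, and put $v(b)=f(\bar x(b))$. We may assume these maps are $C^1$. Lemma 1, applied along coordinate lines, gives

$$\nabla v(b)=-\bar\nu(b). \tag{4}$$

If (R2) failed on $U$, choice would give two selections with the same $v$ and different multipliers, contradicting (4). If (R1) failed on $U$, we could select KKT pairs with nonzero multipliers for the problem with $f=0$ and $D_0=\{0\}$. There $v=0$, again contradicting (4).

*Step 2 (A family violating R3).* Suppose (R3) fails on $U$. Select an offending pair $(\bar x(b),\bar\nu(b))$ definably, so that (4) holds. For each $\varepsilon\in(0,1)$, select definably a point of $Z$ with

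$$\|x-\bar x(b)\|+\|\nu-\bar\nu(b)\|\le\varepsilon,\qquad\|r\|+\|u-b\|<\varepsilon\|\nu-\bar\nu(b)\| .$$

For fixed $b$, the quantity $t=\|\nu-\bar\nu(b)\|$ is positive and tends to zero with $\varepsilon$. It is therefore continuous and strictly increasing in $\varepsilon$ on an initial interval. The largest such interval depends definably on $b$, so we may use $t$ as the parameter.

We obtain a definable map $(u,x,\nu,r):U\times(0,t_0)\to Z$. We may assume that it and $F(b,t)=f(x(b,t))$ are $C^1$. For each fixed $b$, as $t\downarrow0$,

$$\|\nu-\bar\nu(b)\|=t,\qquad x\to\bar x(b),\qquad r=o(t),\qquad u-b=o(t). \tag{5}$$

*Step 3 (Differentiating in $t$).* For fixed $b$, the coordinates of $x$ and $u$ are monotone in $t$ near zero. Hence $\int_0^t\|\partial_tx\|=o(1)$ and $\int_0^t\|\partial_tu\|=o(t)$. By Lemma 1,

$$F(b,t)-v(b)=\int_0^t\big(\langle r,\partial_tx\rangle-\langle\nu,\partial_tu\rangle\big)=o(t).$$

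*Step 4 (Differentiating in $b$).* Apply Lemma 2 to $(F-v)/t$ and to the coordinates of $(u-b)/t$ and $x-\bar x$. By Baire's theorem, there is a $b\in U$ at which

$$\nabla_bF=\nabla v+o(t),\qquad\partial_bu=\mathrm{Id}+o(t),\qquad\partial_bx=O(1).$$

At this $b$, Lemma 1 and (5) give

$$\nabla_bF=(\partial_bx)^\top r-(\partial_bu)^\top\nu=-\nu+o(t).$$

With (4), this yields $\nu-\bar\nu(b)=o(t)$, contradicting (5). ∎

For the rest of B.1 and in B.2, $b$ is regular. Replacing $g$ by $g-b$, we take $b=0$. We fix the following notation.

- $X$ is the closed ball of radius $R$.
- $\mathcal V$ is the finite set of KKT values, and $\lambda_v$ is the multiplier of $v\in\mathcal V$. The distance to an empty set is $+\infty$.
- $\Delta>0$ is such that distinct elements of $\mathcal V$ are more than $2\Delta$ apart.
- $L\ge1$ is such that $\|a_0\|\le L$ and $\|\sum_{i\ge1}\pi_ia_i\|\le L\|\pi\|$ for all $x\in X$, $a_i\in\operatorname{conv}\bigcup_\xi D_i(x,\xi)$ and $\pi\in\mathbb R^m$.

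**Lemma 3 (Uniform bounds).** *There are $C\ge1$ and $\eta_0,\omega>0$ such that, for all $x\in X$, $\nu\ge0$ and $r\in D(x,\nu)$, with $\sigma=\sigma(x,\nu)$:*

- *(a) if $\sigma\le\eta_0$, then $\|\nu\|\le C(1+\|r\|)$;*
- *(b) if $\operatorname{dist}(f(x),\mathcal V)\ge\Delta/4$, then $\|r\|+\sigma\ge\omega$;*
- *(c) if $\sigma\le\eta_0$ and $|f(x)-v|\le\Delta$ with $v\in\mathcal V$, then $\|\nu-\lambda_v\|\le C(\|r\|+\sigma)$.*

*Proof.* (a) Otherwise there are sequences with $\sigma_j\to0$ and $\|\nu^j\|>j(1+\|r^j\|)$. Along a subsequence, $x^j\to x$ and $\nu^j/\|\nu^j\|\to\nu\ne0$. Since $\sigma_j\to0$, the point $x$ is feasible, and $\nu_i=0$ whenever $g_i(x)<0$. Dividing $r^j\in D(x^j,\nu^j)$ by $\|\nu^j\|$ gives $0\in\sum_{i\ge1}\nu_iD_i(x)$ in the limit, contradicting (R1).

(b) If $\|r^j\|+\sigma_j\to0$, then $\nu^j$ is bounded by (a). A subsequence of $(x^j,\nu^j)$ converges to a KKT pair, so $f(x^j)$ approaches $\mathcal V$ along it.

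(c) Otherwise, for one $v$, there are admissible sequences with $\|\nu^j-\lambda_v\|>j(\|r^j\|+\sigma_j)$. By (a), $\|r^j\|+\sigma_j\to0$ and $\nu^j$ is bounded. A subsequence converges to a KKT pair. Its value is $v$, so its multiplier is $\lambda_v$.

Drop the index $j$. Set $(u_i,\nu_i')=(0,0)$ if $\nu_i\le-g_i(x)$, and $(u_i,\nu_i')=(g_i(x),\nu_i)$ otherwise. Then $\|u\|\le\sigma$ and $\|\nu'-\nu\|\le\sigma$. Moreover, $(u,x,\nu',r')\in Z$ for some $r'$ with $\|r'-r\|\le L\sigma$. For large $j$, (R3) at the limiting pair gives

$$\|\nu-\lambda_v\|\le\sigma+\varepsilon^{-1}\big(\|r\|+(L+1)\sigma\big),$$

a contradiction. ∎

### B.2 Convergence Analysis

#### B.2.1 Direct Implications of the Assumptions

Part (c) of the next lemma constructs a truncated penalty, used only in the analysis. The truncation is needed because the logarithmic branch of $\varphi_{\rm QL}$ is unbounded.

**Lemma 4 (The penalty).** *The function $\psi$ is continuous on $\mathbb R_+\times\mathbb R$ and $1$-Lipschitz in $s$. Writing $\psi=\psi(\lambda,s)$:*

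- *(a) $0\le\psi-[s]_+\le\lambda$;*
- *(b) $|\min\{\psi,-\varrho s\}|\le2\sqrt\varrho\,|\psi-\lambda|$ for $0<\varrho\le1$;*
- *(c) for each $\kappa\in(0,\frac12]$, there are $K\ge1$ and a $C^1$ function $P$ on $\mathbb R_+\times\mathbb R$ with*

$$|\partial_sP-\psi|\le\kappa|\psi-\lambda|,\qquad|\partial_\lambda P|\le K|\psi-\lambda|,\qquad|P|\le K(\lambda+\psi)|\psi-\lambda| .$$

*Proof.* Part (a) and the Lipschitz property follow from the properties of $\varphi'$, and (a) gives continuity at $\lambda=0$. By (2), there are two regions:

- if $s\ge-\lambda/3$, then $\psi-\lambda=s$;
- if $s<-\lambda/3$, then $|\psi-\lambda|\ge\lambda/3$ and $|s|\psi\le\lambda^2/3$.

The left side of (b) is at most $\varrho|s|$ in the first region. In the second, it is at most $\sqrt{\varrho|s|\psi}\le\lambda\sqrt{\varrho/3}$. This proves (b).

For (c), define $\tilde\varphi$ by $\tilde\varphi(0)=0$ and $\tilde\varphi'=\min\{\varphi',[2\varphi'-\kappa]_+\}$. The derivatives $\tilde\varphi'$ and $\varphi'$ differ by at most $\kappa/2$, and only where $\varphi'<\frac12$. Hence $|\tilde\varphi'-\varphi'|\le\kappa|\varphi'-1|$. Also, $\tilde\varphi$ is constant near $-\infty$.

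Put $P(\lambda,s)=\lambda^2\tilde\varphi(s/\lambda)$ for $\lambda>0$, and $P(0,s)=[s]_+^2/2$. With $t=s/\lambda$,

$$\partial_sP=\lambda\tilde\varphi'(t),\qquad\partial_\lambda P=\lambda\big(2\tilde\varphi(t)-t\tilde\varphi'(t)\big).$$

The first bound follows. In the first region, $\partial_\lambda P=s$ and $P=(\psi^2-\lambda^2)/2$. In the second, $\tilde\varphi(t)$ and $t\tilde\varphi'(t)$ are bounded and $\lambda\le3|\psi-\lambda|$. This gives the other two bounds. These formulas and bounds also show that $P$ is continuous at $\lambda=0$, and that both partial derivatives extend continuously there with value $[s]_+$. ∎

The state $w=(x,\lambda,\varrho)$ of a run bounded by $R$ lies in the compact set $\mathcal W=X\times[0,\Lambda]^m\times[\rho/\chi,\rho]^m$. Define

$$\nu_i(w)=\psi(\lambda_i,g_i(x)/\varrho_i),\qquad\nu^k=\nu(w^k),\qquad e_k=\frac{L\chi}\rho\|z^k-g(x^k)\| .$$

By Lemma 4, $L\|\bar\nu^k-\nu^k\|\le e_k$. Let $S^2=\max_{x\in X}\mathbb E\|g(x,\xi)-g(x)\|^2$, and set

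$$e=0\ \text{ under (S1) or (S2)},\qquad e=\frac{L\chi S}{\rho\sqrt B}\ \text{ under (S3)}.$$

Finally, let $t_k=\sum_{j<k}\alpha_j$, and call $I(k,T)=\{j\ge k:t_j<t_k+T\}$ a *window*.

**Lemma 5 (Stochastic errors).** *Almost surely on $\{\sup_k\|x^k\|\le R\}$:*

- *(a) $e_k$ is bounded, $\|w^{k+1}-w^k\|=O(\alpha_k)$, and $\|x^k-s^k\|\to0$;*
- *(b) $x^{k+1}=x^k-\alpha_k(r^k+\zeta^k+\iota^k)$, where $r^k\in D(x^k,\nu^k)$, the series $\sum_k\alpha_k\zeta^k$ converges, and $\|\iota^k\|\le e_k+o(1)$;*
- *(c) $\limsup_k\sum_{j\in I(k,T)}\alpha_je_j\le eT$ for every $T>0$.*

*Proof.* (a) The vectors $s^k$ and $z^k$ are convex combinations of bounded vectors. Thus $e_k$ and $\bar\nu^k$ are bounded, and $\beta_k=O(\alpha_k)$ gives the bound on the increments. The last claim follows from $\|x^{k+1}-s^{k+1}\|\le\delta\|x^k-s^k\|+O(\alpha_k)$.

(b) Let $\mathcal F^k$ be generated by the batches before step $k$. Write $a_0^k+\sum_i\nu_i^ka_i^k=r^k+\zeta^k$, where $r^k$ is the conditional mean given $\mathcal F^k$. Comparing support functions shows that $\mathbb E[a_i^k\mid\mathcal F^k]\in D_i(x^k)$. Since $\nu^k$ is $\mathcal F^k$-measurable, $r^k\in D(x^k,\nu^k)$.

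The vectors $\zeta^k\mathbf 1_{\{x^k\in X\}}$ are uniformly bounded martingale differences. Their sum with the square-summable weights $\alpha_k$ converges almost surely. The remainder is $\iota^k=\sum_i(\bar\nu_i^k-\nu_i^k)a_i^k+\mu(x^k-s^k)$.

(c) Under (S1) or (S3), $\mathbb E[e_k\mid\mathcal F^k]\le L\chi S/(\rho\sqrt{B_k})$ when $x^k\in X$. The series $\sum_k\alpha_k(e_k-\mathbb E[e_k\mid\mathcal F^k])$ converges as in (b), and the claim follows.

Under (S2), the series $\sum_k\tau_k(\bar g(x^k)-g(x^k))$ converges in the same way. Let $T^k\to0$ be its tail over indices greater than $k$, and put $u^k=z^k-g(x^k)+T^k$. Since $g(x^k)-g(x^{k-1})=O(\alpha_{k-1})=o(\tau_k)$,

$$u^k=(1-\tau_k)u^{k-1}+o(\tau_k).$$

As $\sum_k\tau_k=\infty$, we get $u^k\to0$, and hence $e_k\to0$. ∎

From now on we fix a run satisfying Lemma 5. Let $\Omega$ be the set of limit points of $(w^k)$. Interpolate the iterates linearly at the times $t_k$. A *limit path* is a locally uniform limit on $[0,\infty)$ of shifts of this interpolation by times $t_{k_l}\to\infty$.

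The interpolation is Lipschitz. By Arzelà–Ascoli, every such sequence of shifts has a convergent subsequence. Limit paths are Lipschitz and lie in $\Omega$, and each point of $\Omega$ starts one.

**Lemma 6 (Limit paths).** *Fix $\hat\lambda\in[0,\Lambda]^m$, and put $d=\nu-\lambda$, $y=\|\lambda-\hat\lambda\|$ and $h=\|\nu-\hat\lambda\|$.*

*(a) Along a limit path, $\varrho$ is constant. For almost every $t$, there are $a_i\in D_i(x)$ such that $r=a_0+\sum_{i\ge1}\nu_ia_i$ satisfies*

$$\|\dot x+r\|\le e,\qquad\text{and moreover}\qquad\|\dot\lambda\|\le c(\|d\|+e),\qquad\dot y\le c(h-y+e).$$

*(b) Let $W$ be continuous on $\mathcal W$. If $\int_0^TW\,dt\le a$ along every limit path, then $\limsup_k\sum_{j\in I(k,T)}\alpha_jW(w^j)\le a$.*

*(c) Let $W$ be Lipschitz on $\mathcal W$, and let $O\subseteq\mathbb R$ be open. Suppose that, along every limit path, $\dot W<0$ at almost every time at which $W\in O$. Then $W(\Omega)$ is an interval disjoint from $O$.*

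*Proof.* (a) The ratios are constant because their increments are $o(\alpha_k)$. Fix a time $t$ at which $w$ and $y$ are differentiable, and let $\varepsilon>0$. The map $w\mapsto D(x,\nu(w))$ is upper semicontinuous with compact convex values. So for small $T$ and large $l$, every $r^j$ with $t_j-t_{k_l}\in[t,t+T]$ lies within $\varepsilon$ of $D(x(t),\nu(t))$.

Sum Lemma 5(b) over these indices and use Lemma 5(c). In the limit, $(x(t)-x(t+T))/T$ lies within $\varepsilon+e$ of $D(x(t),\nu(t))$. Letting $T\to0$ and then $\varepsilon\to0$ gives the first bound.

Nonexpansiveness of the projection gives $\|\lambda^{j+1}-\lambda^j\|\le\beta_j(\|d^j\|+e_j)$ and

$$y_{j+1}\le y_j+\beta_j(h_j+e_j-y_j). \tag{6}$$

Since $\beta_j/\alpha_j\to c$, the same summation gives the other two bounds.

(b) Take a subsequence attaining the upper limit, along which the shifts converge. The sums converge to the integral along the resulting limit path.

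(c) The increments of $W(w^k)$ vanish, so $W(\Omega)$ is an interval. On a limit path that starts with $W\in O$, the value of $W$ is strictly below its initial value at all small positive times. This settles the case where $W(\Omega)$ is a point.

Otherwise, if $W(\Omega)$ meets $O$, choose $a<a'$ in its interior with $a\in O$. There are indices $k_l<k_l'$ tending to infinity such that

$$W(w^{k_l})\le a<W(w^k)\quad(k_l<k\le k_l'),\qquad W(w^{k_l'})\ge a' .$$

By the Lipschitz bounds, $t_{k_l'}-t_{k_l}$ is at least some $T>0$. A limit path obtained from $(k_l)$ starts with $W=a$ and has $W\ge a$ on $[0,T]$, a contradiction. ∎

#### B.2.2 Proof of the Main Theorem

*Step 1 (Constants).* Take $C,\eta_0,\omega$ from Lemma 3. Let $\eta=\eta_0/\sqrt\chi$, and let $\Lambda_0>0$ bound all the norms $\|\lambda_v\|$. For $\Lambda\ge\Lambda_0$, put

$$A=1+L(1+\sqrt m\Lambda),\qquad N=\sqrt m\Lambda+\chi CA,\qquad\theta=\min\Big\{\frac1{36C},\frac\omega{8N}\Big\}.$$

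Take $P$ and $K$ from Lemma 4(c) with $\kappa=\theta/L$. None of these objects depends on $\rho$. Choose $\rho_0\le1$ so that every $\rho\le\rho_0$ satisfies

$$CA\rho<\eta,\quad cK\rho\le\theta^2,\quad2KN^2\rho\le\frac\Delta4,\quad2N\sqrt\rho\le\min\Big\{\eta_0,\frac\omega2\Big\},\quad10C\sqrt\rho\le1. \tag{7}$$

Choose $C_1$ so large that $B\ge C_1/\rho^2$ implies $e\le\min\{1,\omega/8\}$. We may enlarge it in Step 7.

Below, derivatives are taken along limit paths at almost every time, with $a_i$ and $r$ as in Lemma 6(a).

*Step 2 (Trapped or nearly feasible).* Define

$$Q(w)=\frac12\sum_i\frac\rho{\varrho_i}[g_i(x)]_+^2,\qquad\pi_i=\frac\rho{\varrho_i}[g_i(x)]_+,\qquad q=\sum_i\pi_ia_i .$$

Then $\|\pi\|^2\ge2Q\ge\|[g]_+\|^2\ge2Q/\chi$. Lemma 4(a) gives $\|\dot x+q/\rho\|\le A$. By (3),

$$\dot Q=\langle q,\dot x\rangle\le-\|q\|\big(\|q\|/\rho-A\big). \tag{8}$$

Suppose $\sqrt{2Q}\le\eta_0$. For every $s>0$, we have $\sigma(x,s\pi)=\|[g(x)]_+\|\le\eta_0$ and $a_0+sq\in D(x,s\pi)$. Letting $s\to\infty$ in Lemma 3(a) gives $\|\pi\|\le C\|q\|$. Thus $\dot Q<0$ whenever $CA\rho<\sqrt{2Q}<\eta_0$. By Lemma 6(c), either $\sqrt{2Q}\ge\eta_0$ on all of $\Omega$, or $\sqrt{2Q}\le CA\rho$ on all of $\Omega$.

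In the first case, $\|[g]_+\|\ge\eta$ on $\Omega$. Since $Q\ge0$, inequality (8) forces $\|q\|\le2A\rho$ at some time on any limit path. Dividing by $\sum_i\pi_i\ge\eta$ gives (T), with $C_2=2A/\eta$.

Assume from now on the second case, so that $\|[g]_+\|\le CA\rho<\eta$ on $\Omega$. By Lemma 4(a,b), the following hold on $\Omega$:

$$\|\lambda\|,\|\nu\|,\|d\|\le N,\qquad\sigma(x,\nu)\le2\sqrt\rho\,\|d\|\le\min\{\eta_0,\omega/2\}. \tag{9}$$

*Step 3 (Approximate descent).* Let

$$E(w)=f(x)+\sum_i\varrho_iP\big(\lambda_i,g_i(x)/\varrho_i\big).$$

By Lemma 4(c), (7) and (9), we have $|E-f|\le2\rho KN\|d\|\le\Delta/4$ on $\Omega$. By (3),

$$\dot E=\langle\tilde r,\dot x\rangle+\sum_i\varrho_i(\partial_\lambda P)_i\dot\lambda_i,\qquad\tilde r=a_0+\sum_i(\partial_sP)_i\,a_i,$$

where the subscript $i$ denotes evaluation at $(\lambda_i,g_i(x)/\varrho_i)$. Since $\|\tilde r-r\|\le\theta\|d\|$ and $cK\rho\le\theta^2$,

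$$\dot E\le-\|r\|^2+\|r\|(e+\theta\|d\|)+\theta\|d\|e+\theta^2\|d\|(\|d\|+e).$$

Young's inequality and $\theta\le1$ give

$$\dot E\le-\tfrac12\|r\|^2+3\theta^2\|d\|^2+3e^2. \tag{10}$$

*Step 4 (Selecting one KKT value).* If $\operatorname{dist}(E,\mathcal V)>\Delta/2$, then Lemma 3(b) and (9) give $\|r\|\ge\omega/2$. In that case (10) yields

$$\dot E\le-\frac{\omega^2}8+\frac{6\omega^2}{64}<0.$$

By Lemma 6(c), $E(\Omega)$ is an interval contained in $\mathcal V+[-\Delta/2,\Delta/2]$. Hence there is a single $v\in\mathcal V$ with $|f-v|\le\Delta$ on $\Omega$. Set $\hat\lambda=\lambda_v\in[0,\Lambda]^m$, and define $y$ and $h$ as in Lemma 6.

*Step 5 (A Lyapunov function).* Lemma 3(c), (7), (9) and $\|d\|\le h+y$ give $h\le C\|r\|+(h+y)/5$. Thus $h\le\frac54C\|r\|+\frac14y$, and so

$$h^2\le4C^2\|r\|^2+\tfrac18y^2,\qquad\|d\|^2\le4\big(C^2\|r\|^2+y^2\big). \tag{11}$$

Put $H=12C^2E$. Since $144C^2\theta^2\le\frac18$, inequality (10) and the second bound in (11) give

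$$\dot H\le-5C^2\|r\|^2+\tfrac18y^2+36C^2e^2.$$

The first bound in (11), with $C\ge1$, then gives

$$\dot H\le-\|r\|^2-h^2+\tfrac14y^2+36C^2e^2. \tag{12}$$

If $c>0$, set $W=H+y^2/c$. By Lemma 6(a),

$$\tfrac1c\tfrac d{dt}y^2\le2y(h-y+e)\le h^2-\tfrac34y^2+4e^2 .$$

If $c=0$, set $W=H$. In this case Lemma 7 below shows that $y\le14Ce$ on $\Omega$. In both cases, (12) implies

$$\dot W\le-\|r\|^2-\tfrac12y^2+200C^2e^2. \tag{13}$$

*Step 6 (Conclusion under S1 or S2).* Here $e=0$. At almost every time with $\dot W\ge0$, inequality (13) gives $r=0$ and $y=0$. Then $d=0$ by (11), and $\sigma=0$ by (9). So $\lambda=\hat\lambda$, and $(x,\hat\lambda)$ is a KKT pair. Its value is within $\Delta$ of $v$, so it equals $v$. Also $E=f$, and therefore $W=12C^2v$.

Apply Lemma 6(c) with $O=\mathbb R\setminus\{12C^2v\}$. It shows that $W$ is constant on $\Omega$. Hence $\dot W=0$ along every limit path, and the preceding conclusions hold at almost every time. They are closed conditions, so they hold at time zero.

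Thus every point of $\Omega$ has $\lambda=\hat\lambda$ and $f(x)=v$, and gives a KKT pair. Items 1–4 follow by compactness.

*Step 7 (Conclusion under S3).* Integrating (13) gives, uniformly over limit paths,

$$\frac1T\int_0^T\big(\|r\|^2+y^2\big)\,dt\le400C^2e^2+O(1/T). \tag{14}$$

If $g_i\ge0$, then $g_i=\varrho_id_i$. With (11), this gives

$$\|[g]_+\|^2+\rho^2y^2\le5C^2\rho^2\big(\|r\|^2+y^2\big).$$

Apply Lemma 6(b) to the left side, split the indices into consecutive windows, and let $T\to\infty$. The upper limit in the theorem is at most

$$2000\,C^4\rho^2e^2=2000\,C^4L^2\chi^2S^2/B.$$

Finally, (9) gives $\operatorname{res}(x,\lambda)\le\|r\|+(L+3)\|d\|$. By (11), (14) and lower semicontinuity of $\operatorname{res}$, some point of $\Omega$ has

$$\operatorname{res}(x,\lambda)\le20Ce\big(1+2C(L+3)\big).$$

Both claims follow after enlarging $C_1$ in terms of $C,L,\chi$ and $S$. ∎

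#### B.2.3 Dual Convergence on the Slow Time Scale

When $c=0$, the multipliers are constant along limit paths, so we return to the discrete recursion.

**Lemma 7.** *If $c=0$ and (12) holds along every limit path, then $Y:=\limsup_ky_k\le14Ce$.*

*Proof.* Let $M=\max_\Omega H-\min_\Omega H$. Integrate (12), and use $y\le Y$ on $\Omega$ and the Cauchy–Schwarz inequality. Along every limit path,

$$\frac1T\int_0^Th\,dt\le\sqrt{M/T}+\frac Y2+6Ce .$$

Fix $\varepsilon>0$, take $T>M/\varepsilon^2$, and put $a=Y/2+7Ce+2\varepsilon$. Recall that $\beta_j/c_j=(1+o(1))\alpha_j$. By Lemmas 5(c) and 6(b), for all $k$ beyond some $k_0$,

$$\sum_{j\in I(k,T)}\frac{\beta_j}{c_j}(h_j+e_j-a)\le0 .$$

Any range $\{k,\dots,l\}$ with $k\ge k_0$ splits into consecutive windows and part of one more window. The corresponding sum over this range is therefore at most a constant $M'\ge0$, independent of $k$ and $l$. Since $c_j$ is nonincreasing, Abel summation gives

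$$\sum_{j=k}^l\beta_j(h_j+e_j-a)\le c_kM'.$$

Summing (6), we obtain

$$y_{l+1}\le y_k+c_kM'+\sum_{j=k}^l\beta_j(a-y_j). \tag{15}$$

Because $\sum_j\beta_j=\infty$, this forces $y_j\le a+\varepsilon$ infinitely often.

Now consider a late maximal stretch of indices on which $y_j>a+\varepsilon$, starting at $k$. The increments of $y_j$ vanish, so $y_k\le a+\varepsilon+o(1)$. By (15) and $c_k\to0$, the same bound holds throughout the stretch. Hence

$$Y\le a+\varepsilon=Y/2+7Ce+3\varepsilon.$$

Letting $\varepsilon\to0$ proves the claim. ∎

### B.3 Counterexample at an Exceptional Level

*Proof of Proposition 1.* Since $f'=-1-\varsigma<0$, the only KKT pair is $(0,1)$. With $\nu=\psi(\lambda,x/\rho)$, one iteration reads

$$x^+=x+\alpha\big(1+\varsigma(x)-\nu\big),\qquad\lambda^+=\min\{\Lambda,\lambda+\beta(\nu-\lambda)\}.$$

Lemma 4 gives $|\nu-\lambda|\le|x|/\rho$.

*Step 1 (Boundedness).* If $x\ge0$, then $\nu=\lambda+x/\rho$, so $-\rho\Lambda\le x^+\le\max\{x,3\rho/2\}$. If $x<0$, then $0\le\nu\le\Lambda$, so $x-\rho\Lambda\le x^+\le3\rho/2$. If moreover $x\le-\rho\Lambda^2$, then $\nu\le\frac13$ by (2), so $x^+\ge x$. The stated bound follows by induction.

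*Step 2 (The KKT pair is never hit).* Suppose $(x^+,\lambda^+)=(0,1)$. Since $\Lambda>1$, the dual update gives $|\nu-1|=(1-\beta)|\nu-\lambda|\le|x|/\rho$. The primal update gives

$$|x|+\alpha|\varsigma(x)|=\alpha|\nu-1|\le|x| .$$

Hence $x=0$, and then $\lambda=1$. So no iterate equals $(0,1)$.

*Step 3 (The KKT pair is not a limit).* Suppose $x^k\to0$. Then $\nu^k-\lambda^k\to0$ and $\lambda^{k+1}-\lambda^k=o(\alpha_k)$. Summing the primal update over $I(k,1)$ shows that $\lambda^k\to1$. Put $u=\lambda-1$. For large $k$, the iteration becomes

$$x^+=x+\alpha\big(\operatorname{sgn}(x)\sqrt{|x|}-u-x/\rho\big),\qquad u^+=u+\beta x/\rho .$$

Let $\Gamma=\{(x,u):x>0,\ u\le x\}$. Since $x^k\to0$ and $\beta_k=O(\alpha_k)$, any sufficiently late iterate in $\Gamma$ satisfies

$$x^+-x\ge\tfrac12\alpha\sqrt x\ge u^+-u .$$

All later iterates would then remain in $\Gamma$ with $x$ increasing, contradicting $x^k\to0$. By symmetry, late iterates also avoid $-\Gamma$.

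Therefore $x^ku^k\ge0$ for large $k$, and

$$|u^{k+1}|=|u^k|+\beta_k|x^k|/\rho .$$

Since $u^k\to0$, this forces $x^k=u^k=0$ for large $k$, contradicting Step 2. ∎

In this example $D_1=\{1\}$, so (T) is impossible for small $\rho$, and Proposition 1 rules out (K) under (S1). Conditions (R1) and (R2) hold at $b=0$. Condition (R3) fails, because $(t,t,1+\sqrt t,0)\in Z$ for small $t>0$. The multiplier error bound therefore cannot be dropped from Theorem 2.
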